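# Exact Inference Without Finding the Triangulation: Value-Specific Structure in Mixed Stochastic/Deterministic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the savings offered by value-specific triangulations can be obtained, up to a quasi-polynomial loss, without finding the triangulations. We introduce *plans*, which are nested junction trees that may add hidden variables, omit zero entries, and choose a different inner triangulation for every state of an outer clique. One randomized algorithm, given only a Bayesian network, performs exact inference in time quasi-polynomial in the cost of the best plan of any fixed depth. This holds for all evidence, and covers networks on which every single junction tree is exponential. Plans of polynomial cost and unrestricted depth give subexponential time. We also treat search with unrestricted caching: if a network on $N$ variables of bounded cardinality has a monotone circuit of size $s$ in its nonzero table entries, then inference takes deterministic time $2^{O(\sqrt{N\log s}\,\log N)}$ times a polynomial.

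## 1 INTRODUCTION

A Bayesian network with deterministic variables can be much easier than its graph suggests. Bartels and Bilmes [4] observed that a deterministic variable adds nothing to the state space of a clique that contains its parents. The cheapest triangulation may therefore have large cliques and be unreachable by vertex elimination. Further savings come from dropping zero entries [19], and from adding hidden variables that factor a table [26]. One can also branch on variables and let each branch use its own decomposition [3, 11]. The resulting triangulations are called *value-specific*.

Each of these methods is efficient once the right choices have been made, and making them is the difficulty. It is shown in [4] that minimizing the state space is NP-hard. That paper also notes that the effect of zeros is hard to predict before running the inference, and it proposes a joint search over triangulations and dynamic variable orders as future work. There are algorithms with guarantees for measures that depend only on the graph and its functional dependencies [1, 2]. Bounds that use the contents of the tables usually assume that a decomposition is given [22], and compilers choose one heuristically [14]. This raises a basic question. If a cheap combination of these methods exists, does it follow that inference is easy?

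To make the question precise, we describe the combinations with one definition. It extends nested junction trees [20] by letting the inner tree depend on the state of the outer clique.

**Definition 1.** *A **plan** on a set $X$ of variables represents a real function of those variables.*

*(a) A plan of depth $0$ is a product $c\prod_{v\in X}f_v(x_v)$. Its **cost** is $1$.*

*(b) A plan of depth at most $d$ has a junction tree over arbitrary finite-valued auxiliary variables. The set $X$ is partitioned into possibly empty sets $X_C$, one for each clique $C$. Each clique has a nonempty list $H_C$ of joint states, and each $h\in H_C$ has a plan $\pi_{C,h}$ on $X_C$ of depth at most $d-1$. The function represented is*

$$\sum_{h}\ \prod_C \pi_{C,h_C}(x),$$

*where $h$ ranges over the assignments to all auxiliary variables with $h_C\in H_C$ for every $C$. The cost is the sum of the costs of the plans $\pi_{C,h}$.*

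We show (Section 3) that a plan of polynomial cost and fixed depth implies exact inference in quasi-polynomial time. The algorithm is not given the plan and does not construct it. We know of no published guarantee of this kind for value-specific triangulations. Section 5 gives a weaker guarantee for search that shares subproblems among its branches without restriction.

The proofs use ideas from complexity theory. Our rank estimates follow the random partition method of Raz [23] and Raz and Yehudayoff [24], which was applied to sums of differently ordered branching programs in [13]. Our procedure for recovering a polynomial from an equation among its derivatives adapts the argument of Guo, Kumar, Saptharishi and Solomon [16]. The use of a lower bound to reconstruct a function parallels [12], and reconstruction along a self-reduction comes from [17]. Earlier methods recover low-rank functions when the variable order is known [5], while finding the best order is NP-hard [10].

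## 2 BACKGROUND

A network has variables $1,\dots,N$ in topological order, each with at least two values. The **family** $F_v$ consists of $v$ and its parents. The **moral graph** joins any two variables that share a family. The joint distribution is $\Pr(x)=\prod_v\theta_v(x_{F_v})$. A variable is **deterministic** if its table has only the entries $0$ and $1$. Tables are given as sums of products with rational entries,

$$\theta_v(x_{F_v})=\sum_j\prod_{u\in F_v}\varphi_{v,j,u}(x_u). \tag{1}$$

An explicit table has one term per nonzero entry. Noisy-OR and decision-tree tables have short expressions of this form even when there are many parents. We write $n$ for the sum of the cardinalities and $L\ge n$ for the input length in bits. Logarithms are to base 2.

A **junction tree** is a tree of sets of variables, called **cliques**, in which the cliques containing any one variable form a nonempty connected subtree. A graph has **treewidth** less than $k$ if its vertices and edges are covered by the cliques of a junction tree with clique size at most $k$. For a graph on $N$ vertices this can be decided, and the tree found, in time $N^{O(k)}$ [2].

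The **network polynomial** [15] has an **indicator** $\lambda_{v,a}$ for each value $a$ of each variable $v$:

$$P(\lambda)=\sum_x\Pr(x)\prod_v\lambda_{v,x_v}.$$

It is **multilinear**, meaning that it has degree at most one in each indeterminate. Setting the indicators that agree with evidence $e$ to $1$, and the others to $0$, gives $\Pr(e)$. We write $P_\pi$ for the corresponding polynomial of the function represented by a plan $\pi$. For a set $S$ of indeterminates, $\partial_SP$ is the mixed derivative with respect to all of them.

Let $P_i$ be the polynomial of the network on the first $i$ variables, so that $P_0=1$ and $P_N=P$. Since the tables are normalized, $P_i$ is obtained from $P$ by setting all later indicators to $1$. From (1) we also have

$$P_i(\lambda)=\sum_j\Big(\sum_a\varphi_{i,j,i}(a)\lambda_{i,a}\Big)\,P_{i-1}(\lambda^{i,j}), \tag{2}$$

where $\lambda^{i,j}$ is obtained by multiplying $\lambda_{u,a}$ by $\varphi_{i,j,u}(a)$ for each parent $u$ of $i$.

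A **circuit** computes a polynomial from indeterminates and constants by binary sums and products. It is **monotone** if its constants are positive. Determinants have circuits of polynomial size over any commutative ring [9]. We also use the Schwartz–Zippel lemma:

**Theorem 2.** *A nonzero polynomial of degree $D$ over $\mathbb F_p$ vanishes at a uniformly random point with probability at most $D/p$.*

## 3 FIXED VERSUS VALUE-SPECIFIC

Any triangulation, minimal or not, gives a plan of depth 1. The auxiliary variables are copies of the network variables, and $H_C$ lists the states of $C$ that have positive probability. Each variable and each table is assigned to a clique containing it. Then $\pi_{C,h}$ is the clique potential at $h$ times the indicator that $x$ agrees with $h$ on $X_C$. The cost is at most the state space of [4]. Depth 1 also allows any hidden variables to be added first, even with negative weights.

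A search tree with a separate junction tree at each leaf gives a plan of depth 2. Its outer tree has one clique, whose states are the leaves. The search may order its variables dynamically. Greater depth allows conditioning and decomposition to alternate further. A search that repeatedly splits into independent components, without sharing them between branches, gives a plan of unrestricted depth.

The step from depth 1 to depth 2 is already exponential. All proofs are in the Appendix.

**Theorem 3.** *There are networks with in-degree at most 4 and cardinalities at most 3 that have depth-2 plans of cost $O(N)$, while all their depth-1 plans have cost $2^{\Omega(N)}$.*

On these networks no choice of a single triangulation, hidden variables and zero compression is efficient. Our main result applies to them nonetheless.

**Theorem 4.** *There is a randomized algorithm, whose input is a network and evidence $e$, with the following property. Suppose the joint distribution has a plan of cost at most $s$, where $s\ge\max(N,4)$. With probability at least $1-2^{-L}$, the algorithm returns $\Pr(e)$ exactly in time $L^{O(1)}n^{b}$, where*

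*(a) $b=O(\log s)$ if the plan has depth 1;*

*(b) $b=(O(\log s))^{d+2}$ if it has depth $d$;*

*(c) $b=2^{O(\sqrt{\log s\log\log s})}$ whatever its depth.*

*The implied constants are absolute.*

For polynomial $s$, the time is quasi-polynomial at every fixed depth and $2^{L^{o(1)}}$ at unrestricted depth. The evidence may be exponentially unlikely. Posteriors are obtained as ratios of two such probabilities. Edges leaving observed variables may be removed beforehand in the usual way, in which case only the simplified network needs a plan.

## 4 THE COUPLING NUMBER AND COMPLEXITY

How can an algorithm profit from a plan that it cannot see? We show that a cheap plan forces an equation on the marginals of every moderately small set of variables. The equation is the same for all plans of a given cost and depth.

Let $U$ be a set of $2m$ indicators. For a partition of $U$ into halves $Y$ and $Z$, form the $2^m\times2^m$ matrix

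$$M_{Y,Z}(P)=\big(\partial_{A\cup B}P\big)_{A\subseteq Y,\ B\subseteq Z}.$$

At a positive point, its entries are scaled joint probabilities of at most $2m$ values under soft evidence. The next definition applies the full-rank condition of [23, 24] to subsets of the indicators.

**Definition 5.** *The set $U$ is **fully coupled** if $\det M_{Y,Z}(P)$ is a nonzero polynomial for every partition of $U$ into halves. The **coupling number** $\kappa(P)$ is the largest $m$ for which a fully coupled set of size $2m$ exists, or $0$ if there is none.*

Substituting constants for indeterminates cannot turn a zero determinant into a nonzero one. Hence $\kappa(P_i)\le\kappa(P)$ for all $i$.

For $m>\kappa(P)$, the vanishing determinants let us compute the derivatives of order $2m+1$ from those of lower order. This lets us move the point of evaluation one coordinate at a time. The procedure Rebuild (Lemma 15) uses these moves to construct a circuit of size $n^{O(m)}$ from the low-order derivatives at one random point. Algorithm 1 calls it after adding each variable, so the circuit does not grow as variables are added.

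**Algorithm 1** inferWithoutPlan

```
On input <network, e>
choose a prime p with cL bits, c a large constant, and work modulo p
for m = 1, ..., floor(n/2) + 1 do
    Γ_0 = 1
    for i = 1, ..., N do
        let R be the right side of (2), with Γ_{i-1} in place of P_{i-1}
        Γ_i = Rebuild(R, m)
        if Rebuild aborts, or Γ_i and R differ at a fresh random point then
            go on to the next m
    end for
    return Pr(e), recovered from the value of Γ_N at e
end for
```

**Theorem 6.** *On every network, with probability at least $1-2^{-L}$, Algorithm 1 returns $\Pr(e)$ exactly in time $L^{O(1)}n^{O(\kappa(P)+1)}$.*

The final circuit does not depend on $e$, so it also answers all later queries. Plans enter only through the following bounds.

**Theorem 7.** *Let $\pi$ be a plan on $N$ variables with cost at most $s$, where $s\ge\max(N,4)$. Then $\kappa(P_\pi)$ is at most $\frac32\log s$ at depth 1, at most $(O(\log s))^{d+2}$ at depth $d$, and at most $2^{O(\sqrt{\log s\log\log s})}$ at any depth.*

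Theorem 4 follows from Theorems 6 and 7. We next record two limits. The exponent in Theorem 6 is nearly optimal, and the plan in Theorem 4 cannot be replaced by a plan for the posterior alone.

**Theorem 8.** *(a) Under the randomized Exponential Time Hypothesis, no algorithm computes $\Pr(e)$ in time $f(\kappa)L^{o(\kappa/\log\kappa)}$, for any function $f$.*

*(b) Unless NP has randomized quasi-polynomial algorithms, no randomized algorithm computes $\Pr(e)$ in quasi-polynomial time whenever the function $x\mapsto\Pr(x,e)$ has a plan of cost 1.*

### 4.1 UNDIRECTED MODELS

Call a pairwise model **grounded** if its factors are nonnegative and rational, every variable has a value $0$, and each factor equals $1$ whenever one of its arguments is $0$. Every strictly positive rational pairwise model can be written this way, up to a constant factor. The model whose configurations are the independent sets of a graph is also grounded.

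A graph has **mim-width** at most $w$ if its vertices can be placed at the leaves of a binary tree with the following property: for each tree edge, the bipartite graph of edges crossing the cut has no induced matching of size $w+1$. Independent set problems take time $N^{O(w)}$ when such a tree is supplied [6], but deciding whether one exists is NP-hard for a fixed $w$ [8].

**Corollary 9.** *Theorems 4 and 6 hold for the partition function of a grounded pairwise model. In particular, the independent sets of each size in an $N$-vertex graph of mim-width $w\ge1$ can be counted in randomized time $N^{O(w\log N)}$ from the graph alone.*

## 5 SEARCH WITH UNRESTRICTED CACHING

A plan reuses results within each of its junction trees. A search engine can do more, since branches with different variable orders may reach the same cached subproblem [3, 14]. We treat this by a separate argument.

In this section tables are listed explicitly. Give each nonzero table entry its own indeterminate $\vartheta_{v,x_{F_v}}$, and put

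$$\Phi=\sum_{x:\ \Pr(x)>0}\ \prod_v\vartheta_{v,x_{F_v}}.$$

Consider a method that uses sums and products, and that remains correct when the nonzero entries are replaced by arbitrary positive weights. Recording its operations gives a monotone circuit for $\Phi$. The method may use the positions of the zeros in any way, with any pruning, variable ordering and caching. It may not rely on equalities among nonzero entries.

**Theorem 10.** *Suppose that some monotone circuit with $s\ge2$ gates computes a polynomial with the same monomials as $\Phi$. A deterministic algorithm, given only the network, constructs a depth-2 plan and computes $\Pr(e)$ exactly in time $L^{O(1)}n^{O(\sqrt{N\log s})}$.*

The proof uses the size–width argument and search procedure developed for propositional proofs [7, 27]. Each gate fixes the values on a separator. We branch to destroy the gates with large separators, until each branch is impossible or has small treewidth. Recognizing an impossible branch is itself an inference problem, and we solve it with the plan already built for the network with one variable fewer.

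## 6 CONCLUSION

The existence of a cheap value-specific triangulation makes exact inference easy, up to a quasi-polynomial loss. This remains true with hidden variables, zero compression and any fixed number of levels of nesting, and one algorithm covers all of these cases. The results concern complexity, and the exponents are too large for the algorithms to replace current heuristics. We have not shown that the loss can be made polynomial. For unrestricted depth and for unrestricted caching we obtain only subexponential bounds, and we leave open whether these can be made quasi-polynomial.

## A APPENDIX

Given a set $W$ of network variables, the **weight** of a set of variables is the size of its intersection with $W$. The weight of a plan or factor is that of its variable set, and the weight of a clique $C$ is that of $X_C$. A polynomial is *on* a set of variables if it involves only their indicators.

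**Lemma 11.** *Let $\pi$ have cost at most $s$ and outer junction tree $T$, and let $K$ be a set of cliques of $T$. Then $P_\pi$ is a sum of at most $s^{|K|}$ products. Each product has a factor $P_{\pi_{C,h}}$ for each $C\in K$, and a factor for each component of $T-K$ on the variables assigned to that component.*

*Proof.* We have $P_\pi=\sum_h\prod_CP_{\pi_{C,h_C}}$. Fix consistent states for the cliques in $K$, which can be done in at most $s^{|K|}$ ways. An auxiliary variable that is not fixed occurs in a connected subtree avoiding $K$, hence in only one component of $T-K$. The remaining sum therefore factors over the components. □

**Lemma 12.** *Let $\pi$ have depth 1 and cost at most $s$, and let $|W|\ge2$. The variables can be split into two groups, each of weight at least $|W|/3$, so that $P_\pi$ is a sum of at most $s$ products with one factor on each group.*

*Proof.* Choose a clique $C$ whose removal leaves components of weight at most $|W|/2$, and apply Lemma 11 with $K=\{C\}$. The factor for $C$ has depth 0, so it splits into single variables. All factors now have weight at most $|W|/2$. If one has weight at least $|W|/3$, take it as the first group. Otherwise add factors to the first group until its weight reaches $|W|/3$, at which point it is below $2|W|/3$. □

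*Proof of Theorem 3.* Take a 3-regular bipartite expander with sides $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$. Split its edges into three perfect matchings $\sigma_1,\sigma_2,\sigma_3$. Let $z$ be uniform on $\{1,2,3\}$, let the $a_i$ be independent fair bits, and put $b_i=a_{\sigma_z(i)}$. For each value of $z$, the matched pairs are independent and have two states each. This gives a depth-2 plan of cost $6\ell$.

Given a depth-1 plan of cost $s$, apply Lemma 12 with $W$ the set of all $a_i$ and $b_i$. By expansion, $\Omega(\ell)$ edges cross between the groups. Some matching $\sigma_j$ contains $r=\Omega(\ell)$ of them. Fix $z=j$ and view the distribution as a matrix indexed by assignments to the two groups. Its rank is $2^r$, and by Lemma 12 it is at most $s$. □

**Lemma 13.** *Let $\pi$ have depth at most $d\ge1$ and cost at most $s$. Let $q,t$ be positive integers with $|W|\ge t(8q)^{\min(d,q)}$. Then $P_\pi$ is a sum of at most $s$ terms with the following property. For each term, the variables can be partitioned into blocks, at least $q$ of them of weight at least $t$, so that the term is a sum of at most $s^{4q}$ products with one factor on each block.*

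*Proof.* Call a plan of weight $k$ *spread* if it has depth at most 1, or if all its outer cliques have weight at most $\gamma=k/(4q)$.

We first show that a spread plan with $k\ge4qt$ forms a single term. Here $\gamma\ge t\ge1$. If its depth is positive, root its tree. While the remaining tree has weight at least $\gamma$, mark a lowest clique whose remaining subtree has weight at least $\gamma$, and delete that subtree. At most $4q$ cliques are marked, and each component left by removing them has weight less than $\gamma$. Apply Lemma 11 to the marked cliques. Their own factors have weight at most $\gamma$ or, at depth 1, split into single variables.

We obtain at most $s^{4q}$ products over one partition of the variables, with all parts of weight at most $\gamma$. A plan of depth 0 already has this form. Merge the parts greedily into blocks with weights in $[\gamma,2\gamma)$, leaving a remainder of weight less than $\gamma$. There are more than $(4q-1)/2\ge q$ such blocks.

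A plan of weight $k$ that is not spread has a clique $C$ of weight greater than $k/(4q)$. Lemma 11 writes its polynomial as $\sum_{h\in H_C}P_{\pi_{C,h}}R_h$, where the *side factor* $R_h$ is on the variables outside $X_C$. Starting from $\pi$, we expand the plans $\pi_{C,h}$ recursively in this way.

Suppose $d\le q$. Stop each branch at the first spread plan. At most $d-1$ expansions have occurred, so this plan has weight at least $|W|/(4q)^{d-1}\ge4qt$. It supplies the $q$ blocks, and the side factors form one further block.

Suppose $d>q$. Along each branch, collect consecutive side factors into a block until its weight reaches $t$, and then begin a new block. Stop when $q$ blocks are complete or the current plan is spread. In the first case the term is a single product with the required blocks.

For the second case, let $k_j$ be the weight of the current plan when $j$ blocks have just been completed. We claim that $k_j\ge t(8q)^{q-j}$. This holds for $j=0$. If it holds for some $j<q$, then while the next block is incomplete the current weight exceeds $k_j-t\ge k_j/2\ge4qt$. The expansion that completes the block divides the weight by less than $4q$, so $k_{j+1}\ge k_j/(8q)$. This proves the claim, and shows that a spread plan reached before $q$ blocks are complete has weight at least $4qt$. It supplies the blocks as before.

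The branches end at subplans of which none contains another. Each has cost at least 1, so there are at most $s$ terms. □

*Proof of Theorem 7.* Let $U$ be fully coupled with $|U|=2m$. We may assume $m\ge2$. If two members of $U$ belonged to the same variable, placing both in $Y$ would give a zero row in $M_{Y,Z}$. So $U$ corresponds to a set $W$ of $2m\le N\le s$ distinct variables, and we identify the two sets.

Choose a real point $a$ at which all the determinants for $U$ are nonzero. Substitute $a_u+\epsilon_u$ for each indicator $u\in U$, and $a_u$ for each of the others. Then $M_{Y,Z}(P_\pi)(a)$ is the matrix of coefficients of the resulting polynomial in $\epsilon$, with rows indexed by monomials in $Y$ and columns by monomials in $Z$.

For a block $B$, put $\Delta(B)=\big||B\cap Y|-|B\cap Z|\big|$. The coefficient matrix of a product over blocks is a Kronecker product. Its rank is therefore at most

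$$\prod_B2^{\min(|B\cap Y|,\,|B\cap Z|)}=2^{\,m-\frac12\sum_B\Delta(B)}. \tag{3}$$

At depth 1, apply Lemma 12 and let $A$ be the part of $U$ in the lighter group. Then $2m/3\le|A|\le m$. Choose $Y\supseteq A$. Both groups have $\Delta=|A|$, so (3) gives $2^m\le s2^{m-|A|}$. Hence $m\le\frac32\log s$.

In general, fix $q\ge1$ and put

$$\delta=\lceil21\log s\rceil,\qquad t=16\delta^2\big\lceil(4s^2)^{4/q}\big\rceil .$$

We claim that $2m<t(8q)^{\min(d,q)}$. Suppose otherwise. Apply Lemma 13 and select $q$ blocks of weight at least $t$ for each term. Assign the members of $U$ to $Y$ or $Z$ by independent fair coins.

A sum of at least $t$ fair signs takes any one value with probability at most $t^{-1/2}$. At most $\delta$ values of the correct parity have absolute value below $\delta$. So a selected block has $\Delta<\delta$ with probability at most $\rho=\delta/\sqrt t$, independently of the other blocks of its term. Call a term *bad* if this happens for more than $q/2$ of its selected blocks. The probability that some term is bad is at most

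$$s\,2^q\rho^{q/2}=s(4\rho)^{q/2}\le\frac1{4s}.$$

The probability that $|Y|=|Z|$ is at least $1/(2m+1)\ge1/(2s)$. Some partition into halves therefore has no bad term. By (3), its matrix has rank at most

$$s\cdot s^{4q}\cdot2^{m-q\delta/4}\le2^m\big(s^52^{-\delta/4}\big)^q<2^m.$$

This contradicts the choice of $a$ and proves the claim.

Taking $q=\lceil\log s\rceil$ gives $t=O(\log^2s)$ and the bound for depth $d$. Taking $q=\lceil\sqrt{\log s/\log\log s}\,\rceil$ makes both $\log t$ and $q\log(8q)$ equal to $O(\sqrt{\log s\log\log s})$, which gives the last bound. □

We now work over $\mathbb F=\mathbb F_p$ with $p>8^m$. Let $P\in\mathbb F[y_1,\dots,y_n]$ be multilinear. Fix a set $U$ of $2m$ indeterminates, and list its subsets $S_1,\dots,S_J$ in nondecreasing order of size, where $J=4^m$. Introduce an indeterminate $z_i=z_{S_i}$ for each subset, and put

$$Q(z)=\prod_{Y,Z}\det\big(z_{A\cup B}\big)_{A\subseteq Y,\ B\subseteq Z},$$

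where the product is over the partitions of $U$ into halves. Each matrix has distinct indeterminates as its entries, so $Q\ne0$. Its degree is at most $8^m$, and it has a circuit of size $2^{O(m)}$.

Write $g_i=\partial_{S_i}P$. We say that $P$ **satisfies the equations of order $m$** if $Q(g_1,\dots,g_J)=0$ for every such $U$. Assume that it does, and define

$$E_i(y,z)=Q(g_1(y),\dots,g_i(y),z_{i+1},\dots,z_J).$$

Then $E_0\ne0$ and $E_J=0$. Let $j$ be the least index with $E_j=0$, and put

$$G(y,z,\zeta)=Q(g_1,\dots,g_{j-1},\,g_j+\zeta,\,z_{j+1},\dots,z_J).$$

The polynomial $G$ vanishes at $\zeta=0$. It is nonzero, because substituting $\zeta=z_j-g_j$ gives $E_{j-1}$. Hence

$$G=\sum_{r\ge\mu}G_r(y,z)\,\zeta^r,\qquad G_\mu\ne0,\qquad1\le\mu\le8^m. \tag{4}$$

The numbers $j$ and $\mu$ depend on $U$.

**Lemma 14.** *Let $\mathcal R$ be a commutative $\mathbb F$-algebra, let $c\in\mathcal R^n$ and $b\in\mathbb F^J$, and suppose $G_\mu(c,b)$ is invertible. Let $u\notin U$. Given $j$, $\mu$ and all $\partial_SP(c)$ with $|S|\le2m$, one can compute $\xi=\partial_{U\cup\{u\}}P(c)$ with $2^{O(m)}$ ring operations and one division by $\mu G_\mu(c,b)$.*

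*Proof.* Put $V=(U\cup\{u\})\setminus S_j$, which is nonempty. Adjoin elements $\epsilon_v$ with $\epsilon_v^2=0$ for $v\in V$, and let $c+\epsilon$ be $c$ shifted in these coordinates. Write $\epsilon^T=\prod_{v\in T}\epsilon_v$. By multilinearity,

$$g_i(c+\epsilon)=\sum_{T\subseteq V\setminus S_i}\epsilon^T\,\partial_{S_i\cup T}P(c).$$

The equality $S_i\cup T=U\cup\{u\}$ requires $S_i\supseteq S_j$, which is impossible for $i<j$. So $g_i(c+\epsilon)$ is known for $i<j$. For $i=j$ the only unknown summand is $\xi\epsilon^V$, so $\tilde g=g_j(c+\epsilon)-\xi\epsilon^V$ is known. Using the circuit for $Q$, compute

$$\Psi=Q\big(g_1(c+\epsilon),\dots,g_{j-1}(c+\epsilon),\,\tilde g+\zeta,\,b_{j+1},\dots,b_J\big)$$

modulo $\zeta^{\mu+1}$. This takes $2^{O(m)}$ operations in $\mathcal R$.

By construction $\Psi=G(c+\epsilon,b,\zeta-\xi\epsilon^V)$. Since $(\epsilon^V)^2=0$, we have $(\zeta-\xi\epsilon^V)^r=\zeta^r-r\xi\epsilon^V\zeta^{r-1}$. By (4), the coefficient of $\zeta^{\mu-1}$ in $\Psi$ is

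$$-\mu\,\xi\,\epsilon^VG_\mu(c+\epsilon,b)=-\mu\,G_\mu(c,b)\,\xi\,\epsilon^V .$$

The coefficient of $\zeta^\mu$ at $\epsilon=0$ is $G_\mu(c,b)$. Since $0<\mu<p$, one division gives $\xi$. □

**Lemma 15.** *Let $1\le m\le n/2+1$. There is a randomized procedure Rebuild that uses $n^{O(m)}$ field operations and evaluations of a function on $\mathbb F^n$. It either aborts or returns a circuit of size $n^{O(m)}$ for a polynomial of degree at most $n$. If the function is a multilinear polynomial $P$ satisfying the equations of order $m$, then it returns a circuit for $P$ with probability at least $1-2^{O(n)}/p$.*

*Proof.* Choose $a\in\mathbb F^n$ and $b\in\mathbb F^J$ uniformly. For all $|S|\le2m$ compute

$$\partial_SP(a)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P(a+\mathbf 1_T).$$

For each $U$, take $j$ to be the least index with $E_j(a,b)=0$, and take $\mu$ to be the order of vanishing of $G(a,b,\zeta)$ at $\zeta=0$. Abort if $j$ does not exist, if $j=0$, or if $G(a,b,\zeta)$ is identically zero.

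Suppose $P$ satisfies the equations. The computed numbers are the true $j$ and $\mu$ provided that $E_0,\dots,E_{j-1}$ and $G_\mu$ are nonzero at $(a,b)$. Over all $U$ there are at most $2^n(J+1)$ such polynomials, each nonzero and of degree at most $n8^m$. By Theorem 2, one of them vanishes with probability at most $2^{O(n)}/p$. Assume that none does.

Let $\mathcal R=\mathbb F[y][\tau]/(\tau^{n+1})$. Let $c^{(\ell)}\in\mathcal R^n$ have coordinates $a_u+\tau(y_u-a_u)$ for $u\le\ell$, and $a_u$ for $u>\ell$. We maintain the values $\partial_SP(c^{(\ell)})$ for all $|S|\le2m$, starting from $c^{(0)}=a$. If $\ell\in S$, the value does not change at step $\ell$. Otherwise

$$\partial_SP(c^{(\ell)})=\partial_SP(c^{(\ell-1)})+\tau(y_\ell-a_\ell)\,\partial_{S\cup\{\ell\}}P(c^{(\ell-1)}). \tag{5}$$

The last derivative is already stored if $|S|<2m$. If $|S|=2m$, it is supplied by Lemma 14 with $U=S$. The divisor there is invertible, because its constant term in $\tau$ is the nonzero scalar $\mu G_\mu(a,b)$.

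After step $n$ we have $P(a+\tau(y-a))$. Its degree in $\tau$ is at most $n$, so the truncation loses nothing. The sum of its coefficients is $P(y)$.

Represent each element of $\mathcal R$ by $n+1$ gates, one for each power of $\tau$. A sum, a product, or the inverse of a series with a known nonzero scalar constant term takes $O(n^2)$ gates. The calculation is thus a circuit in $y$ of size $n^{O(m)}$.

Finally, consider any run that does not abort, on any function. Update (5) never changes constant terms in $\tau$. Each divisor therefore has as its constant term the nonzero scalar found when $\mu$ was chosen, multiplied by $\mu$. So the circuit can still be built. In every series that occurs, the coefficient of $\tau^r$ has degree at most $r$ in $y$, since the three operations preserve this property. The output has degree at most $n$. □

*Proof of Theorem 6.* A prime with $cL$ bits can be found in polynomial time with failure probability at most $2^{-L-1}$. Let $D\le2^L$ be the product of the denominators in the input. Since $p>D$, every $P_i$ can be reduced modulo $p$. Moreover $D\Pr(e)$ is an integer in $[0,D]$, so it is determined by its residue.

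If $\Gamma_{i-1}$ computes $P_{i-1}$, then $R=P_i$ by (2). An incorrect $\Gamma_i$ then passes its test with probability at most $n/p$, by the degree bound in Lemma 15. There are $O(nN)$ tests in all.

Now let $m=\kappa(P)+1$. No $P_i$ has a fully coupled set of size $2m$. Hence each $P_i$ satisfies the equations of order $m$ over $\mathbb Q$, and therefore modulo $p$. By Lemma 15 and induction on $i$, all $N$ stages succeed except with probability $N2^{O(n)}/p$.

For a sufficiently large constant $c$, the total failure probability is at most $2^{-L}$. Outside these events the algorithm stops with the correct answer at some $m\le\kappa(P)+1$. Each stage evaluates $R$ at $n^{O(m)}$ points, and each evaluation uses at most $L$ evaluations of a circuit of size $n^{O(m)}$. This gives the time bound. □

*Proof of Theorem 8.* (a) Partitioned Subgraph Isomorphism asks for one host vertex from a given class for each pattern vertex, so that pattern edges map to host edges. Marx [21] shows that under ETH it has no algorithm with time $f(k)\,h^{o(k/\log k)}$, where the pattern has $k$ edges and no isolated vertices, and the host has $h$ vertices. His reduction is deterministic, so it also gives the randomized statement.

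Use a uniform root for each class. For each pattern edge, use a deterministic binary child that tests adjacency, and observe it to be true. Then $\Pr(e)>0$ exactly when the instance has a solution. The input length is polynomial in $h$ and $k$, and there are at most $3k$ variables. As in the proof of Theorem 7, a fully coupled set of size at least 4 uses distinct variables. Thus $\kappa\le3k/2$.

(b) View a Boolean circuit with at most one satisfying input as a network with fair inputs and deterministic gates. Let $e$ say that the output is true. The function $\Pr(x,e)$ is nonzero at no more than one point, so it has a plan of cost 1. Deciding whether it is zero is NP-hard under randomized reductions [25]. □

*Proof of Corollary 9.* Let $\theta_i$ be the product of the factors whose last variable is $i$. It has the form (1), with one term for each value of $i$, so (2) holds. It equals $1$ when $x_i=0$. Hence $P_{i-1}$ is obtained from $P_i$ by setting $\lambda_{i,0}=1$ and the other indicators of $i$ to $0$. Also, $D$ times the partition function is a nonnegative integer of at most $2^{O(L)}$. The proof of Theorem 6 used nothing else about the network, and Theorem 7 applies to any plan.

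Now root a tree witnessing mim-width $w$. For a node with leaf set $A$, define the *class* of $I\subseteq A$ to be its set of neighbors outside $A$. In a minimal set with a given class, each vertex has a private neighbor outside $A$. These pairs form an induced matching across the cut, so the set has at most $w$ vertices. There are therefore at most $(N+1)^w$ classes [6].

The classes at two siblings determine whether an edge joins the two sets, and they determine the class of the union. Use one auxiliary variable per node to hold its class. Give each internal node a clique listing the consistent triples of classes with no joining edge. Give each leaf a clique listing the two choices for its vertex together with their classes. This is a depth-1 plan of cost $N^{O(w)}$ for the indicator function of independent sets. Its coupling number is $O(w\log N)$. The counts by size are obtained from the final circuit by interpolation. □

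For Theorem 10, fix $i$ and consider the network on the first $i$ variables. Call an assignment *possible* if it has positive probability. Every possible assignment extends to one of the whole network. Setting the indeterminates of the later tables to $1$ therefore gives a monotone circuit, with at most $s$ gates, whose monomials correspond to the possible assignments of this smaller network.

A *box* $\mathcal D$ gives each variable $v$ a nonempty set $\mathcal D_v$ of values. The variable is *free* if $|\mathcal D_v|\ge2$. Fix an integer $w$ with $1\le w\le N$. The box is *easy* if it contains no possible assignment, or if the moral graph induced on its free variables has treewidth less than $2w$.

**Lemma 16.** *There is a procedure that makes $n^{O(w)}$ tests of easiness and either fails or partitions the set of all assignments into $n^{O(w)}$ easy boxes. It succeeds if $w^2>2N\ln s$ or $w=N$.*

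*Proof.* A *parse tree* starts at the output and keeps one child of each sum and both children of each product. Since nothing cancels, the monomials of parse trees are exactly those of the output. Discard gates that occur in no parse tree.

Take a gate $g$ and a parse tree containing it. Replacing the subtree at $g$ by any other parse tree of $g$ again gives the monomial of a possible assignment, which has exactly one entry from each table. So all monomials of $g$ use the same set of tables. Let $B_g$ consist of the variables that occur both in one of these tables and in some other table. The same replacement shows that all monomials of $g$ give $B_g$ the same values $\beta_g$.

Call $g$ *wide* in $\mathcal D$ if $\beta_g$ is consistent with $\mathcal D$ and $B_g$ has more than $w$ free variables. Let $\omega(\mathcal D)\le s$ be the number of wide gates. It cannot increase when $\mathcal D$ shrinks.

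If $\omega(\mathcal D)=0$, then $\mathcal D$ is easy. Indeed, suppose it contains a possible assignment, and take a parse tree for that assignment. For each gate $g$ in this tree, $B_g$ has at most $w$ free variables. Place each free variable in all nodes of the smallest subtree connecting the leaves whose tables contain it. A variable at an internal node lies in $B_g$ for one of its children $g$, so the node holds at most $2w$ variables. At the leaf $g$ for the table of $v$, all parents of $v$ lie in $B_g$, so the leaf holds at most $w+1\le2w$ variables. This is a junction tree covering the moral graph on the free variables.

If $\omega=\omega(\mathcal D)>0$, some free variable $v$ lies in $B_g$ for at least $w\omega/N$ wide gates. Some $a\in\mathcal D_v$ disagrees with $\beta_g$ for at least half of them. Therefore

$$\omega(\mathcal D[v=a])\le\Big(1-\frac w{2N}\Big)\,\omega(\mathcal D). \tag{6}$$

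Define Search$(\mathcal D,r)$ as follows. While $\mathcal D$ is not easy, fail if $r=0$, and otherwise call Search$(\mathcal D[v=a],r-1)$ for each free $v$ and each $a\in\mathcal D_v$. If every call fails, fail. If some call succeeds, keep its boxes and delete that $a$ from $\mathcal D_v$. When $\mathcal D$ is easy, return it with the boxes kept.

The loop runs at most $n$ times and makes at most $n$ calls each time. So there are $n^{O(r+1)}$ tests and boxes. By (6) and induction on $r$, Search succeeds whenever $\omega(\mathcal D)(1-w/2N)^r<1$. Run it on the full box with $r=w$. The condition holds if $w^2>2N\ln s$. If $w=N$, the full box is already easy. □

*Proof of Theorem 10.* Try $w=1,2,\dots$, and for each $w$ apply Lemma 16 to $i=1,\dots,N$ in turn. Move to the next $w$ after any failure. The process stops with $w=O(\sqrt{N\log s})$.

Once stage $i$ is complete, discard the boxes with no possible assignment and find a junction tree for each of the others. This gives a depth-2 plan for the first $i$ variables. With it, the probability of any box can be computed exactly in time $L^{O(1)}n^{O(w)}$.

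It remains to implement the easiness test at stage $i$. The treewidth test takes time $N^{O(w)}$. To decide whether a box has a possible assignment, consider each nonzero entry of table $i$ that is consistent with the box. Fix the parents of $i$ to the values in that entry. Then use the plan from stage $i-1$ to check whether the resulting box on the earlier variables has positive probability. The total time is $L^{O(1)}n^{O(w)}$. □
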